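# Abduction with Penalization from Positive Monadic Programs: Width, Dichotomy and Rewriting

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a cheapest explanation from a logic program is intractable in general, yet for some programs it is only a shortest path problem.

In this paper we classify all positive monadic programs. The rules and the positive observations are fixed, and the input is an arbitrary set of extensional hypotheses with penalties. We associate a *width* with the fixed part. If the width is finite, the program can be rewritten so that cheapest proof trees give cheapest explanations. The main reasoning tasks are then polynomial, and the problem has linear programs of polynomial size. If the width is infinite, neither such a rewriting nor such linear programs exist, and none of these tasks is polynomial unless FPT = W[1].

For programs that evaluate the walks of a labelled network in a finite monoid, we locate the boundary explicitly. If a decidable condition on idempotents holds, the problem is polynomial for every fixed number of observations. Otherwise it is NP-hard for two.

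## 1 Introduction

Abduction looks for hypotheses that explain given observations. When each hypothesis carries a penalty, the preferred explanations are those of least total penalty. Perri, Scarcello and Leone (2005) developed this form of reasoning for logic programs. They proved that relevancy and necessity are $\Delta^P_2$-complete and that computing an optimal solution is $\mathrm{FP}^{\mathrm{NP}}$-complete.

These bounds concern all programs together. A user, however, writes a few rules and runs them on many data sets. The user wants to know whether *these* rules admit an efficient algorithm.

For instance, suppose that the hypotheses are links that may be installed, and that two routes are required. A link used by both routes is paid for once, so the routes cannot be optimized separately. The problem is nevertheless polynomial (Feldman and Ruhl 2006). It remains so if the lengths of the routes are prescribed modulo a constant (Amarilli et al. 2025). It becomes NP-hard if some links are reserved for the first route and others for the second. All three problems are described by short positive programs whose derived predicates are unary.

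In this paper we determine what separates such cases. We fix a positive program and a set of positive observations, and call the pair a *schema*. Every atom of an input predicate may be offered as a hypothesis, with any penalty. An explanation is *prime* if no hypothesis can be deleted from it and no constant can be split. The *width* of a schema is the supremum of the treewidths of its prime explanations. Figure 1 shows the resulting classification.

| | Finite width | Infinite width |
|---|---|---|
| Solution optimality | polynomial | not polynomial* |
| Hypothesis relevancy | polynomial | not polynomial* |
| Hypothesis necessity | polynomial | not polynomial* |
| Optimal solution computation | polynomial | not polynomial* |
| Rewriting to cheapest proof trees | exists | does not exist |
| Linear formulations of polynomial size | exist | do not exist |

*Figure 1. Results for monadic schemas. Starred entries assume FPT ≠ W[1]. The others are unconditional.*

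The contributions are the following.

- We prove the dichotomy of Figure 1 for every monadic schema (Theorem 5.1). It covers, in particular, the cheapest subgraph containing a walk between two given nodes with label in any fixed regular language.
- We give one method for all schemas on the tractable side: a rewriting followed by a shortest path computation (Section 6).
- We prove a decidable dichotomy between polynomial and NP-hard cases for networks labelled in a finite monoid (Theorem 5.5). Its tractable side contains the two polynomial cases above and all labellings in finite groups.
- We show that the lower bounds hold for all positive programs, whereas the polynomial upper bound can fail for binary derived predicates unless P = NP.

Section 2 fixes the notation, Section 3 introduces the width, and Section 4 presents examples. Section 5 contains the complexity results and Section 6 the rewriting. Sections 7 and 8 discuss related work and open questions. The longest proof is in Appendix A.

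## 2 Preliminaries on Logic Programming

### 2.1 Syntax

Programs are function-free. A *positive program* is a finite set of rules $a \leftarrow b_1,\dots,b_m$, with $m\ge 0$, without negation, constraints or built-in predicates. It is *safe* if every variable in the head of a rule occurs in its body. Predicates are either *extensional* or *intensional*, and only intensional ones occur in heads. A program is *monadic* if its intensional predicates have arity at most one. Extensional predicates may have any arity.

### 2.2 Semantics

Let $A$ be a finite set of ground extensional atoms. Variables range over the constants of the program and of $A$. A positive program $\Pi$ together with $A$ has a least model, which is its only stable model.

An atom belongs to this model exactly when it has a *proof tree*, built from ground instances of rules and from atoms of $A$. By the *leaves* of a proof tree we mean its extensional leaves. The same atom may label several leaves.

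## 3 The Width of an Abductive Schema

**Definition 3.1 (Schemas and instances).** A *schema* is a pair $\Psi=\langle\Pi,O\rangle$, where $\Pi$ is a safe positive program and $O$ is a finite set of ground intensional atoms. It is *monadic* if $\Pi$ is. The constants occurring in $\Psi$ are *named*.

An *explanation* is a finite set $A$ of ground extensional atoms such that $\Pi\cup A$ entails $O$.

An *instance* consists of a finite set $H$ of ground extensional atoms, the *hypotheses*, and non-negative integer penalties $\gamma(h)$, written in binary. Its *admissible solutions* are the explanations $S\subseteq H$. Such a solution is *optimal* if it minimizes $\sum_{h\in S}\gamma(h)$.

This is the problem $\langle H,\Pi,O,\gamma\rangle$ of Perri et al., with $\Pi$ and $O$ fixed. Known facts can be supplied as hypotheses of penalty zero. We consider four *reasoning tasks*:

- deciding whether a given set is an optimal solution;
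- deciding whether a hypothesis is *relevant*, that is, belongs to some optimal solution;
- deciding whether a hypothesis is *necessary*, that is, belongs to all of them;
- computing an optimal solution.

The constants of a set of atoms are understood to include the named ones. A *homomorphism* $B\to A$ maps constants to constants, fixes the named ones, and sends atoms of $B$ to atoms of $A$. It sends proof trees to proof trees. Hence, if $B$ is an explanation, so is its image.

**Definition 3.2 (Prime explanations).** An *unfolding* of an explanation $A$ is an explanation $B$ together with a homomorphism $B\to A$ that is injective on atoms. We call $A$ *prime* if every such homomorphism is an isomorphism.

Thus an unfolding may drop hypotheses and split constants, but it may not copy a hypothesis.

The *graph* of a set of atoms has the unnamed constants as vertices. Two of them are adjacent if they occur in a common atom. The treewidth of the set is that of its graph.

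**Definition 3.3 (Width).** The *width* of a schema is the supremum of the treewidths of its prime explanations.

**Lemma 3.4.** *Every explanation has a prime unfolding. Consequently, a schema has width at most $w$ if and only if every explanation has an unfolding of treewidth at most $w$.*

*Proof.* Among the unfoldings of $A$ with fewest atoms, choose one, $B$, with most constants. An unfolding of $B$ is also one of $A$. Its homomorphism to $B$ is therefore bijective on atoms, hence surjective on constants, and hence bijective on constants. So $B$ is prime. The second statement follows, because every unfolding of a prime explanation is isomorphic to it. ∎

## 4 Knowledge Representation

### 4.1 Networks with several services

Let $\Sigma$ be a finite set of link types. The hypothesis $link_a(x,y)$ stands for a directed link of type $a$. Service $i$ needs a route from $s_i$ to $t_i$ and may use the types in $\Sigma_i\subseteq\Sigma$. The observations are $reach_i(t_i)$, and the rules are

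$$reach_i(s_i).\qquad reach_i(Y)\leftarrow reach_i(X),\ link_a(X,Y).\qquad(a\in\Sigma_i)$$

**Example 4.1.** Let $\Sigma_1=\{a\}$ and $\Sigma_2=\{b\}$. An inclusion-minimal explanation may contain a large grid, with one route following the rows and the other the columns. It unfolds into two paths that share no unnamed constant, so the width is 1. This is why minimality under inclusion is not the right notion.

**Example 4.2.** Let $\Sigma_1=\{a,c\}$ and $\Sigma_2=\{b,c\}$. Arrange $n^2$ disjoint $c$-links in a square. Thread them row by row with $a$-links, from $s_1$ to $t_1$, and column by column with $b$-links, from $s_2$ to $t_2$. Each service has exactly one route. An unfolding must contain both routes and cannot copy the $c$-links, so this explanation is prime. It has an $n\times n$ grid minor, so the width is infinite.

### 4.2 Networks labelled in a monoid

Finite-state requirements on routes can be treated uniformly. Let $\varphi$ be a morphism from $\Sigma^*$ onto a finite monoid $M$. The program $\Pi_\varphi$ has, for $a\in\Sigma$ and $m\in M$, the rules

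$$path_{\varphi(a)}(X,Y)\leftarrow link_a(X,Y).$$
$$path_{m\varphi(a)}(X,Z)\leftarrow path_m(X,Y),\ link_a(Y,Z).$$

The observation $path_m(s,t)$ asks for a nonempty walk from $s$ to $t$ whose word has value $m$. The walk may repeat links.

Once the observations are fixed, we can replace each $path_m(s,\cdot)$ by a unary predicate. This gives a monadic schema with the same explanations. For a given number of observations there are finitely many such schemas, up to renaming.

Fix an integer $\omega\ge1$ such that $x^\omega$ is idempotent for every $x\in M$.

**Definition 4.3 (Nested labellings).** The morphism $\varphi$ is *nested* if, for every letter $c$ and all idempotents $e,f\in\varphi(c)M$,

$$(efe)^\omega=e\quad\text{or}\quad(fef)^\omega=f.$$

Informally, if two repeatable patterns can share a link, then one of them tolerates insertions of the other. The condition can be checked on the multiplication table.

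**Example 4.4.** The following labellings are nested.

1. Every labelling in a finite group, since there is only one idempotent.
2. Every labelling of a one-letter alphabet, since $\varphi(c)M$ has only one idempotent.
3. The labelling that records which of the sets $\Sigma_i$ contain all letters of a word, provided any two of these sets are disjoint or comparable. The sets containing $c$ form a chain, so $ef\in\{e,f\}$.
4. The product of a nested labelling with a labelling in a finite group, restricted to its image.

## 5 Computational Complexity

### 5.1 Preliminaries on Complexity Theory

A *linear formulation* of a polyhedron is a system of linear equations and inequalities, possibly with additional variables, whose solution set projects onto it. Its *size* is the number of inequalities. Passing to a face or to a linear image does not increase the least possible size.

We use three published results.

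- If the existence of a clique of size $g$ in an $n$-vertex graph can be decided in time $f(g)n^{O(1)}$ for a computable $f$, then FPT = W[1] (Downey and Fellows 1995).
- For every $g$, every graph of sufficiently large treewidth has the $g\times g$ grid as a minor (Robertson and Seymour 1986).
- Every linear formulation of the correlation polytope $\mathrm{conv}\{xx^{T}:x\in\{0,1\}^m\}$ has size at least $1.5^m$ (Kaibel and Weltge 2015, sharpening Fiorini et al. 2015).

For a set $H$ of hypotheses, let $\chi_S$ be the characteristic vector of $S\subseteq H$, and put

$$D(H)=\mathrm{conv}\{\chi_S: S\subseteq H\text{ is an explanation}\}+\mathbb R_{\ge0}^H.$$

Minimizing $\gamma\cdot x$ over $D(H)$ gives the optimal cost. A schema has *polynomial linear formulations* if every $D(H)$ has a linear formulation of size polynomial in $|H|$.

An *additive rewriting* of a schema is a positive program over the same extensional predicates, not necessarily safe or monadic, with an atom $goal$ satisfying two conditions.

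- (*Soundness*) The atoms at the leaves of any proof tree of $goal$ form an explanation.
- (*Completeness*) From every explanation, $goal$ has a proof tree whose leaves are pairwise distinct atoms.

### 5.2 Complexity Results

**Theorem 5.1.** *For a monadic schema, the following are equivalent:*

*(a) its width is finite;*

*(b) it has an additive rewriting;*

*(c) it has polynomial linear formulations.*

*If these conditions hold, all four reasoning tasks are feasible in polynomial time. If they fail, none of the four is, unless FPT = W[1]. Hardness holds even if all penalties are 1 or 2.*

The lower bounds adapt the construction of Grohe (2007), with prime explanations in the role of cores.

A *grid problem* gives a finite domain to each cell of the $g\times g$ grid, and a binary constraint to each pair of adjacent cells. Let $A$ be a prime explanation whose graph has this grid as a minor, with branch sets $V_{ij}$.

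Consider an atom $a\in A$ and an assignment $\sigma$ of values to the cells whose branch sets meet $a$. Let $a[\sigma]$ be obtained by replacing each constant $c\in V_{ij}$ by the new constant $(c,\sigma(ij))$. Other constants are unchanged. Let $H$ consist of the atoms $a[\sigma]$ such that $\sigma$ satisfies the constraints among its cells.

If the domains have at most $d$ values and $r$ is the largest arity, then $|H|\le|A|d^{\,r}$. For a solution $\sigma$ of the whole grid problem, write $A[\sigma]=\{a[\sigma]:a\in A\}$.

**Lemma 5.2.** *Every explanation $S\subseteq H$ has at least $|A|$ atoms. Those with exactly $|A|$ atoms are the sets $A[\sigma]$, where $\sigma$ solves the grid problem.*

*Proof.* Erasing the values is a homomorphism $\pi:H\to A$. The image $\pi(S)$ is an explanation contained in $A$, so it equals $A$ by primality. Hence $|S|\ge|A|$.

If $|S|=|A|$, then $\pi$ is injective on the atoms of $S$. It is then an isomorphism from $S$ to $A$, so each constant in a branch set receives just one value in $S$.

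Adjacent constants of one branch set occur in a common atom, and so have the same value. Branch sets are connected, so each cell has one value. For adjacent cells, some atom meets both branch sets, and so their constraint holds. Thus $S=A[\sigma]$ for a solution $\sigma$.

Conversely, each such $A[\sigma]$ is contained in $H$ and is isomorphic to $A$. ∎

*Proof of Theorem 5.1.* (*Membership*). Theorem 6.2 shows that (a) implies (b). Proposition 6.3 shows that (b) implies (c) and gives the polynomial algorithms.

(*Hardness*). Suppose that the width is infinite. Given $g\ge2$, we can find a prime explanation $A$ with a $g\times g$ grid minor by enumeration. Indeed, one exists, and primality is decidable because an unfolding has at most $|A|$ atoms. The time spent depends only on $g$.

Given a simple graph on $n$ vertices, define a grid problem as follows. A diagonal cell takes the values $(x,x)$, where $x$ is a vertex. Any other cell takes the values $(x,y)$, where $x$ and $y$ are adjacent. Neighbours in a row must agree on the first component, and neighbours in a column on the second. The solutions correspond to the ordered cliques of size $g$.

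Add to each domain a value $0$, compatible only with $0$. This creates exactly one more solution, $\sigma_0$. Choose an atom $a_0\in A$ that meets a branch set, and put $h_0=a_0[\sigma_0]$. Lemma 5.2 gives the following.

- With unit penalties, $h_0$ is necessary exactly when there is no clique.
- Raise the penalty of $h_0$ to 2. The optimal cost is then $|A|$ if there is a clique, and $|A|+1$ otherwise. Hence $h_0$ is relevant, and $A[\sigma_0]$ is optimal, exactly when there is no clique.

Since $|H|\le|A|(n^2+1)^r$, a polynomial algorithm for any of the four tasks would give FPT = W[1].

It remains to refute (c). Use the same row and column constraints, without the value $0$. Let the off-diagonal cells take all pairs of strings in $\{0,1\}^\ell$, and the diagonal cells all pairs of equal strings. The solutions now correspond to the tuples $(x_1,\dots,x_g)\in\{0,1\}^{g\ell}$, with $\sigma(ij)=(x_i,x_j)$.

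By Lemma 5.2, the face of $D(H)$ on which the coordinates sum to $|A|$ is the convex hull of the vectors $\chi_{A[\sigma]}$. On these vectors, the indicator of "$\sigma(ij)=(x,y)$" is linear. To obtain it, fix an atom meeting $V_{ij}$ and add the coordinates of its copies that give the cell this value.

The product of a bit of $x_i$ and a bit of $x_j$ is a sum of such indicators. So the face maps linearly onto the correlation polytope of order $g\ell$. Every formulation of $D(H)$ therefore has size at least $1.5^{g\ell}$, while $|H|\le|A|4^{r\ell}$. Any proposed polynomial bound fails if we first choose $g$ large and then let $\ell$ grow. ∎

The hardness proof did not use monadicity. This yields a parameterized classification of all schemas.

**Corollary 5.3.** *For an arbitrary schema, consider deciding whether some admissible solution has at most $d$ hypotheses, with parameter $d$. This problem is fixed-parameter tractable if the width is finite, and W[1]-hard otherwise.*

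*Proof.* (*Membership*). By Lemma 3.4, such a solution exists exactly when some prime explanation with at most $d$ atoms has a homomorphism to $H$. These explanations can be listed, up to isomorphism, in time depending only on $d$. Homomorphisms from structures of bounded treewidth can be found in polynomial time (Freuder 1990).

(*Hardness*). Use the clique construction above, without the value $0$ and with $d=|A|$. ∎

Polynomial time, on the other hand, needs a restriction on the program.

**Proposition 5.4.** *There is a schema of width at most 2, with intensional predicates of arity at most two, for which computing an optimal solution is NP-hard.*

*Proof.* Use links of types $0$, $1$ and $\#$, and named constants $s,t$. Call a link *useful* if it lies on a walk from $s$ to $t$. Let $next(X,Y)$ say that useful links spell a word of $\{0,1\}^*\#$ from $X$ to $Y$. Let $same(X,Y)$ say that useful links spell one and the same such word starting at $X$ and starting at $Y$. Add the rules

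$$ok(X)\leftarrow next(X,t).\qquad ok(X)\leftarrow next(X,Y),\ same(X,Y),\ ok(Y).$$

The single observation is derived if there is a directed cycle, or two walks from $s$ to $t$ spell different words, or $ok(s)$ holds. Binary predicates suffice, since two words can be compared by advancing along both walks together.

Consider an explanation. If it contains a cycle, that cycle is an explanation. Otherwise fix a path from $s$ to $t$ in it. If another such path spells a different word, then some single detour spells a word different from the part it bypasses. The path and this detour form an explanation. In the remaining case, distance from $s$ maps the useful links homomorphically onto the path, so the path is an explanation. The width is therefore at most 2.

Given a CNF formula with $n$ variables and $m$ clauses, concatenate $m$ layered networks. The $j$th spells the words $u\#$ such that $u\in\{0,1\}^n$ satisfies clause $j$; two nodes per layer suffice. An explanation with at most $m(n+1)$ links must be a single path from $s$ to $t$. Such a path is an explanation exactly when it spells $(u\#)^m$, and one exists exactly when the formula is satisfiable. ∎

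For labelled networks, the boundary can be computed, and the hard side is NP-hard.

**Theorem 5.5.** *Let $\varphi$ be a morphism from $\Sigma^*$ onto a finite monoid.*

1. *If $\varphi$ is nested, every schema $\langle\Pi_\varphi,O\rangle$ has finite width. For every fixed number of observations, the four reasoning tasks are polynomial and there are polynomial linear formulations.*
2. *Otherwise, computing an optimal solution is NP-hard, even with two observations and unit penalties.*

*Proof.* (*Membership*). Appendix A proves that the width is finite. The rest follows from Theorem 5.1, applied to the monadic version of the schema.

(*Hardness*). Let $e=\varphi(cu)$ and $f=\varphi(cv)$ violate Definition 4.3. We may take $u$ and $v$ nonempty, by squaring $cu$ and $cv$.

No product of $e$'s and $f$'s that contains an $f$ equals $e$. Otherwise, multiplying by $e$ on both sides would give $(efe)^j=e$ for some $j\ge1$, and so $(efe)^\omega=e$. The same holds with $e$ and $f$ exchanged.

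Take a CNF formula with $n$ variables and nonempty clauses $C_1,\dots,C_m$. Create disjoint $c$-links, called *ports*. There is one port leaving $s_1$, one leaving $s_2$, and a port $[\lambda,j]$ for every literal $\lambda$ and every $j\le m$. We join heads of ports to tails of ports, or to the targets $t_1,t_2$, by paths with new inner nodes.

- Paths spelling $u$ lead from $[\lambda,j]$ to $[\lambda,j+1]$. They also lead from $[\lambda,m]$ to $[\lambda',1]$ whenever $\lambda'$ is a literal of the next variable. In the same way they join the port of $s_1$ to both literals of the first variable, and both literals of the last variable to $t_1$.
- Paths spelling $v$ lead from $[\lambda,j]$ to $[\lambda',j+1]$ whenever $\lambda\in C_j$ and $\lambda'\in C_{j+1}$. In the same way they join the port of $s_2$ to the literals of $C_1$, and the literals of $C_m$ to $t_2$.

The observations are $path_e(s_1,t_1)$ and $path_f(s_2,t_2)$.

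A walk for the first observation uses no $v$-path. It chooses a truth assignment and has $L_1=(nm+1)|cu|$ links. A walk for the second uses no $u$-path. It chooses a literal in each clause and has $L_2=(m+1)|cv|$ links. The two walks share one link for each clause whose chosen literal is true, and no others. Hence the optimal cost is $L_1+L_2-m$ exactly when the formula is satisfiable. ∎

## 6 Implementation Issues

Cheapest proof trees are easy to compute, but they charge a hypothesis once for every use. The rewriting below removes this overcharge. Its proof trees assemble an explanation along a tree decomposition, introducing each hypothesis once. The rewriting may be very large, and we make no claim about its practical performance.

### 6.1 Partial explanations

An *$m$-fragment* is a finite set of extensional atoms with a list of $m$ distinct unnamed constants, its *sources*. The sources need not occur in the atoms. We use two operations.

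- The *gluing* $B\oplus E$ of two $m$-fragments is their union, after renaming so that they share exactly their corresponding sources and the named constants.
- A *change of sources* forgets some sources, adds new unused ones, and reorders the list.

Two $m$-fragments $B,B'$ are *equivalent* if, for every $E$, the set $B\oplus E$ is an explanation exactly when $B'\oplus E$ is. Gluing respects equivalence, since it is associative and commutative. A change of sources does too, since the reverse change can be applied to $E$ instead.

The next lemma is an instance of the recognizability theorem of Courcelle (1990). We include a direct proof.

**Lemma 6.1.** *For a monadic schema and each $m$, there are finitely many equivalence classes of $m$-fragments.*

*Proof.* A *colouring* gives a truth value to each intensional atom over the available constants. The set $B\oplus E$ is not an explanation exactly when some colouring falsifies an observation and violates no rule.

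A violation is a match of the body of a rule together with its negated head. Intensional atoms have at most one argument, so each literal of a match lies in $B$ or in $E$. A variable occurring in both parts is matched with a *shared* constant, that is, a source or a named constant.

The *profile* of a colouring of $B$ records its values on the atoms over shared constants, including the atoms of arity zero. It also records, for each subset of the literals of a violation, which partial maps from variables to shared constants extend to a match of that subset in $B$.

Whether the colouring extends to a suitable colouring of $B\oplus E$ depends only on its profile and on $E$. There are finitely many profiles, and fragments with the same set of profiles are equivalent. ∎

### 6.2 From abduction with penalization to cheapest proof trees

Let the schema be monadic, of width at most $w$. Introduce an $m$-ary predicate $p_\tau$ for each class $\tau$ of $m$-fragments, $0\le m\le w+1$. Below, each of $\bar X$ and $\bar Y$ is a list of distinct variables. The program $\Pi'$ has the following rules.

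1. $p_\tau(\bar X)$, where $\tau$ is the class of the empty fragment.
2. $p_\tau(\bar X)\leftarrow a$, where $a$ is an extensional atom over $\bar X$ and the named constants, and $\tau$ is the class of $\{a\}$ with sources $\bar X$.
3. $p_{\tau\oplus\rho}(\bar X)\leftarrow p_\tau(\bar X),\,p_\rho(\bar X)$.
4. $p_\rho(\bar Y)\leftarrow p_\tau(\bar X)$, where $\rho$ results from $\tau$ by changing the sources from $\bar X$ to $\bar Y$.
5. $goal\leftarrow p_\tau$, where $\tau$ is a class of $0$-fragments consisting of explanations.

By Lemma 6.1, this program is finite up to renaming of variables.

**Theorem 6.2.** *The program $\Pi'$ is an additive rewriting.*

*Proof.* (*Soundness*). Every proof tree of $p_\tau(\bar c)$ yields a fragment of class $\tau$, with a homomorphism sending its sources to $\bar c$ and its atoms to leaves of the tree. This follows by induction: each rule performs the corresponding operation, and in rule 3 the two homomorphisms agree on the shared constants. The leaves of a proof tree of $goal$ therefore contain a homomorphic image of an explanation.

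(*Completeness*). By Lemma 3.4, an explanation $A$ has an unfolding $h:B\to A$ of treewidth at most $w$. Take a rooted tree decomposition of $B$, and assign each atom to one bag containing its unnamed constants.

Build $B$ from the leaves of the decomposition upwards. At each bag, change the sources of the children's fragments to that bag, and glue them with the atoms assigned to it. Finally forget all sources.

Applying $h$ turns this construction into a proof tree of $goal$. It has one leaf $h(a)$ for each $a\in B$. These atoms are distinct, because $h$ is injective on atoms. ∎

**Proposition 6.3.** *If a schema has an additive rewriting, the four reasoning tasks are polynomial and the schema has polynomial linear formulations.*

*Proof.* The existence of an admissible solution is tested on $H$ itself, so assume there is one. Charge a proof tree the sum of the penalties of its leaves, with repetitions. By soundness and completeness, the least charge of a proof tree of $goal$ is the optimal cost, and the leaves of a cheapest tree form an optimal solution.

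The grounding has polynomial size. If it has $N$ intensional atoms, some cheapest tree has height at most $N$. Make a copy of each intensional atom for each level $1,\dots,N$, and let rules derive level $j$ from level $j-1$. Discard the underivable atoms and the rules that mention them. From now on, $goal$ means its copy at level $N$.

In this acyclic program, the least charge $c(\alpha)$ of each atom is computed bottom-up, with numbers of polynomial length. Following the minimizing rules from $goal$ collects an optimal solution.

Optimality is now decided by checking admissibility and comparing costs. A hypothesis $h$ is relevant exactly when setting its penalty to zero lowers the optimum by $\gamma(h)$. It is necessary exactly when deleting it raises the optimum, possibly to infinity.

For the formulation, take a variable $y_r\ge0$ for each rule $r$ of the acyclic program. Let $n(\alpha,r)$ count the occurrences of $\alpha$ in the body of $r$. For intensional atoms $\alpha$ and hypotheses $h$, require

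$$\sum_{r\text{ with head }\alpha}y_r=[\alpha=goal]+\sum_r n(\alpha,r)\,y_r,\qquad x_h\ge\sum_r n(h,r)\,y_r.$$

Fix any real $\gamma\ge0$. The least charge of the head of a rule is at most the sum of the least charges in its body. Multiplying these inequalities by $y_r$ and adding them gives $c(goal)\le\gamma\cdot x$. The rule counts of a cheapest tree attain equality.

So the projection onto $x$ and $D(H)$ are upward closed polyhedra with the same minimum for every $\gamma\ge0$. They are therefore equal. ∎

## 7 Related Work

The general complexity of abduction with penalties is due to Eiter and Gottlob (1995) for classical theories and to Perri et al. (2005) for logic programs. The latter also suggest applying operations research techniques to restricted classes of programs. Theorem 5.1 determines, for monadic schemas, when a linear formulation of polynomial size exists. Earlier classifications of abduction, such as that of Creignou et al. (2010), restrict the connectives of a propositional theory that is part of the input.

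With unit penalties, our optimization problem is the *smallest witness problem* of database theory (Miao et al. 2019). Hu and Sintos (2024) classify it for conjunctive queries without self-joins. Calautti et al. (2023) study the related problem of why-provenance for recursive queries.

The closest works concern network design. Feldman and Ruhl (2006) solve the directed Steiner network problem for a fixed number of demands. Feldmann and Marx (2016) explain its tractable cases by the treewidth of minimal solutions, an idea on which our definition of width builds. Amarilli et al. (2025) use bounded cutwidth to treat lengths modulo a constant, and point to regular path queries as the general setting. The polynomial bounds of Feldman and Ruhl and of Amarilli et al. correspond to the trivial monoid and to cyclic groups in Theorem 5.5. Their exponents are far better than those our proof gives.

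Several of our tools are borrowed. Lemma 5.2 follows Grohe (2007), and Corollary 5.3 is close to Chen's (2014) classification of existential positive queries. Aboulker et al. (2019) combine grid minors with correlation polytopes. Gottlob et al. (2010) turn finitely many logical types into Datalog predicates, and Lutz and Sabellek (2019) characterize a form of Datalog rewritability by bounded pathwidth. The evaluation of cheapest proof trees goes back to Knuth (1977), and its linear formulation to Martin et al. (1990).

In Appendix A, the closure of factors under products is a familiar property of the semigroup class DS (Almeida 1994). The use of Ramsey's theorem is in the spirit of Barrington and Straubing (1995).

## 8 Conclusion

For positive monadic programs with fixed positive observations, one structural parameter governs abduction with penalization. Finite width gives an additive rewriting, polynomial algorithms and small linear formulations. Infinite width excludes the rewriting and the formulations, and it excludes polynomial algorithms unless FPT = W[1]. For networks labelled in a finite monoid, a decidable condition separates tractability for every fixed number of observations from NP-hardness for two.

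Three questions remain open. We do not know whether finiteness of the width is decidable for all monadic schemas. We do not know whether infinite width always implies NP-hardness. Finally, if only designated extensional predicates may carry penalties, our upper bounds still apply, but the lower bounds need a different argument.

## Appendix A. Proof of Theorem 5.5 (Membership)

Throughout, $\varphi$ is nested. We first compare words, then show that many local replacements can cancel each other, and finally find such replacements in any system of walks of large treewidth.

### A.1 Comparing words

An element $x$ is a *factor* of $y$ if $y\in MxM$. For nonempty words, write $u\preceq v$ if $\varphi(v)^\omega$ is a factor of $\varphi(u)^\omega$. This is a preorder, and we denote its equivalence by $\approx$. A word is equivalent to its powers. It is also equivalent to its rotations, since $(xy)^\omega=x(yx)^{2\omega-1}y$.

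Let $\mathrm{pairs}(u)$ be the set of pairs of consecutive letters of $u$, read cyclically.

**Lemma A.1.**

1. *If $u$ and $v$ begin with the same letter, they are comparable, and $uv$ is equivalent to the smaller one.*
2. *If moreover $u\preceq v$ and $e=\varphi(u)$ is idempotent, then $(e\,\varphi(v)\,e)^\omega=e$.*
3. *For any nonempty words, $\mathrm{pairs}(v)\subseteq\mathrm{pairs}(u)$ implies $u\preceq v$.*
4. *Every nonempty word $z$ has a pair $\alpha\in\mathrm{pairs}(z)$ such that $u\preceq z$ whenever $\alpha\in\mathrm{pairs}(u)$.*

*Proof.* (1) Let $c$ be the common first letter. In this part, factors are taken in the submonoid $S=\varphi(c)M\cup\{1\}$. Any two idempotents of $S$ satisfy the alternative of Definition 4.3.

We claim that the factors of an idempotent $e\in S$ are closed under products. Let $e=axb=a'yb'$. The elements $f=beax$ and $f'=yb'ea'$ are idempotent. They are factors of $e$, since $e=axfb=a'f'yb'$. By Definition 4.3, $ff'$ is a factor of $f$ or of $f'$, and hence of $e$. As $xy$ is a factor of $ff'$, the claim follows.

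By Definition 4.3 again, one of $\varphi(u)^\omega$ and $\varphi(v)^\omega$ is a factor of the other. Suppose that the second is a factor of the first; the other case is symmetric. By the claim, $\varphi(uv)^\omega$ is a factor of $\varphi(u)^\omega$. Conversely, $\varphi(u)$ is a factor of $\varphi(uv)^\omega$, and by the claim so is $\varphi(u)^\omega$. Thus $uv\approx u\preceq v$.

(2) By (1), $uvu\approx u$. So the idempotent $f=(e\varphi(v)e)^\omega$ is a factor of $e$, say $e=afb$. Since $f\in eMe$, we have $e=(eae)f(ebe)$. In the finite monoid $eMe$, every factor of the identity $e$ is invertible. An invertible idempotent is the identity, so $f=e$.

(3) Form a directed multigraph on $\Sigma$, with one arc for each cyclic occurrence of a pair in $u^{|v|}$. A decomposition into closed trails is given by a bijection, at each letter, between the incoming and the outgoing arcs.

Any two decompositions are connected by steps that exchange two values of one bijection. Such a step concatenates two trails at a common letter, or splits one trail into two. By (1), it preserves the property that $u\preceq x$ for the word $x$ of every trail.

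This property holds for the single trail $u^{|v|}$. There are enough arcs to form a closed trail spelling $v$, and that trail extends to a decomposition. Hence $u\preceq v$.

(4) Otherwise, for each $\alpha\in\mathrm{pairs}(z)$ choose $u_\alpha\not\preceq z$ with $\alpha\in\mathrm{pairs}(u_\alpha)$. Combine these words in the order in which the pairs occur along $z$. Each next word shares a letter with the word built so far. Rotate both to begin with that letter and concatenate them; this takes the union of their sets of pairs.

By (1), the final word is equivalent to some $u_\alpha$. By (3), it is $\preceq z$. This is a contradiction. ∎

### A.2 Cancelling replacements

**Lemma A.2.** *For all $k$ and $\mu$ there is an $N$ with the following property. Let $k$ words be given, each written as $p\,x_1\cdots x_r\,q$. Call the $x_j$ pieces, and suppose that:*

- *each piece $x$ has a substitute $y$ with $x\preceq y$;*
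- *all pieces and substitutes begin with the same letter;*
- *each piece belongs to one of $N$ owners, and each owner has between $1$ and $\mu$ pieces.*

*Then, for some nonempty set of owners, substituting all their pieces preserves the value of each of the $k$ words.*

*Proof.* Write the words one after another. We repeatedly select subsets of the owners. The number selected can be kept as large as needed by taking $N$ large.

We first obtain at most $2^{\mu-1}$ disjoint intervals, called *blocks*, that cover the pieces of the selected owners. In every block, each selected owner has a piece, and the pieces of different selected owners do not interleave.

To see this, use induction on $\mu$. The *span* of an owner runs from its first piece to its last. Among sufficiently many spans, either many are pairwise disjoint or many pairwise intersect. In the first case one block suffices. In the second, the spans contain a common piece. Discard its owner. Each remaining owner has between $1$ and $\mu-1$ pieces on either side of that piece. Apply the induction hypothesis on the left and then on the right.

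By the pigeonhole principle, and shrinking the blocks, we may assume that each block lies within the pieces of one word. By the Erdős–Szekeres theorem, we may assume that the selected owners are numbered $1,\dots,n$ and that each block lists them in increasing or decreasing order.

In each block choose boundaries of pieces $\beta_0,\dots,\beta_n$, in monotone order, so that the pieces of owner $i$ in this block lie between $\beta_{i-1}$ and $\beta_i$. For $i<j$, let $U_{ij}$ be the subword between $\beta_i$ and $\beta_j$. Let $V_{ij}$ result from it by substituting the pieces of all selected owners. By Lemma A.1(1), $U_{ij}\preceq V_{ij}$.

By Ramsey's theorem, there are indices $i_0<\dots<i_{2\omega+1}$ such that, in each block, the values $e=\varphi(U_{ij})$ and $f=\varphi(V_{ij})$ are the same for all pairs of these indices. In particular, $e$ is idempotent.

Substitute the pieces of the owners in

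$$(i_1,i_2]\cup(i_3,i_4]\cup\dots\cup(i_{2\omega-1},i_{2\omega}].$$

In each block, the value between $\beta_{i_0}$ and $\beta_{i_{2\omega+1}}$ changes from $e$ to $(ef)^\omega e=(efe)^\omega$. By Lemma A.1(2), this equals $e$. Nothing else is changed. ∎

### A.3 Bounding the width

Let $A$ be an explanation of $k\ge1$ observations $path_{m_i}(s_i,t_i)$. Choose a walk for each observation, and regard it as a sequence of links.

The *transition graph* $G$ has the links used by these walks as vertices. It has an arc from $x$ to $y$ if $y$ immediately follows $x$ on some walk. Each vertex carries a letter, and the *type* of an arc is the pair of letters at its ends. Treewidth and minors refer to the underlying undirected graph.

Choose the walks so that $G$ has as few arcs as possible and, subject to this, their total length is least. A walk cannot reach the same link twice with the same prefix value, since the part in between could be deleted. So every vertex and every arc is used at most $\mu=k|M|$ times in total.

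**Step 1. It suffices to bound the treewidth of $G$.** Take a separate copy of each link used. For each arc $(x,y)$, identify the head of the link $x$ with the tail of the link $y$. Identify the ends of the $i$th walk with $s_i$ and $t_i$. Identified points have the same image in $A$, so the result is an unfolding of $A$.

Its graph is a minor of the graph obtained from $G$ by replacing each vertex with an adjacent tail and head. Its treewidth is thus at most $2\,\mathrm{tw}(G)+1$. By Lemma 3.4 and the grid theorem, it is enough to exclude a grid minor whose size depends only on $k$ and $\varphi$.

Take $N$ from Lemma A.2. Starting with $c_0=1$, define

$$b_i=|\Sigma|^2c_i,\qquad \theta_i=(\mu+1)(b_i+N)+k,\qquad d_i=7\mu\theta_i+1,$$
$$c_{i+1}=2kd_i+N(2\mu d_i+1).$$

Put $g=c_{|\Sigma|^2+1}$, and suppose that $G$ has a $g\times g$ grid minor. Let $Q$ contain one vertex from each diagonal branch set.

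For a vertex set $X$, let $\delta(X)$ count the arcs with exactly one end in $X$. If $\delta(X)<g$, then

$$\min(|Q\cap X|,\ |Q\setminus X|)\le\delta(X).\tag{1}$$

Indeed, at most $\delta(X)$ rows of the minor contain a crossing arc, and some column contains none. All uncrossed rows lie on the same side as this column.

Call a set of arcs *linked* if their tails can be joined to distinct vertices of $Q$ by arc-disjoint undirected paths, one for each arc. Paths of length zero are allowed. Let $r(\alpha)$ be the largest size of a linked set of arcs of type $\alpha$.

There are $|\Sigma|^2$ types. So, for some $i\le|\Sigma|^2$, no $r(\alpha)$ lies in $[c_i,c_{i+1})$. Fix this $i$, and write $b,\theta,d$ for $b_i,\theta_i,d_i$. Call a type *light* if $r(\alpha)<c_i$, and *heavy* otherwise. Note that $g>2\theta+c_i$.

**Step 2. Deleting few arcs leaves a large strong component.** Let $R$ be a set of at most $b+N$ arcs. We claim that $G-R$ has a strong component $K(R)$ that contains all but $2\theta$ vertices of $Q$, and all but $7\theta$ arcs of any linked set.

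Order the strong components so that no arc of $G-R$ leaves the union $X_j$ of the first $j$. The walks leave $X_j$ at most $\mu|R|$ times, and so enter it at most $\mu|R|+k$ times. Hence $\delta(X_j)\le\theta$.

Take the first $j$ with $|Q\cap X_j|>\theta$, and let $K(R)$ be the $j$th component. The set $X_{j-1}$ contains at most $\theta$ vertices of $Q$. By (1), so does the complement of $X_j$.

Each of these two sets contains the tails of at most $2\theta$ arcs of a linked set, since the corresponding paths must end in the set or leave it. At most $2\theta$ arcs leave the vertex set of $K(R)$, and at most $\theta$ belong to $R$. This proves the claim.

**Step 3. The light types can be removed.** By the max-flow min-cut theorem, for each light type $\alpha$ there is a vertex set $Y_\alpha$ with

$$\delta(Y_\alpha)+|Y_\alpha\cap Q|+\#\{\text{arcs of type }\alpha\text{ with tail outside }Y_\alpha\}=r(\alpha)<c_i.$$

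Let $R_0$ consist of the arcs counted in the first and third terms, for all light types. Then $|R_0|\le b$.

In $G-R_0$, every arc of a light type $\alpha$ lies inside $Y_\alpha$. This set is disconnected from the rest and has fewer than $c_i$ vertices of $Q$. Consequently, whenever $R\supseteq R_0$ and $|R|\le b+N$, the component $K(R)$ has only arcs of heavy types.

The component $K(R_0)$ has at least two vertices. It contains an arc of every heavy type, because $c_{i+1}>7\theta$. A closed walk through all its arcs therefore spells a word $z$ whose pairs are exactly the heavy types. Let $\alpha$ be the pair that Lemma A.1(4) gives for $z$, and let $c$ be its first letter.

**Step 4. Choosing arcs that are far apart.** Fix a linked set $L$ of $c_{i+1}$ arcs of type $\alpha$. Call their occurrences on the walks *marks*.

We choose $N$ arcs of $L$ greedily. First exclude the arcs that occur among the first or last $d$ marks of a walk. There are at most $2kd$ of them. After choosing an arc, exclude it and all arcs that occur within $d$ marks of one of its occurrences. This excludes at most $2\mu d+1$ arcs. By the definition of $c_{i+1}$, we obtain a set $F$ of $N$ arcs.

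Let $K=K(R_0\cup F)$. Any $d$ marks come from more than $7\theta$ distinct arcs of $L$, so one of them is an arc of $K$. On each walk that meets $F$, such a mark occurs in each of the following places:

- before the first occurrence of an arc of $F$;
- between any two successive occurrences of arcs of $F$, if these arcs differ;
- after the last occurrence of an arc of $F$.

Choose one such mark in each place, and cut the walk just before its tail.

**Step 5. Rerouting.** Call the parts between successive cuts *pieces*, and count each occurrence of an arc in the piece containing its tail. Every piece contains occurrences of exactly one arc of $F$, which we take as its owner. Every occurrence of an arc of $F$ lies in a piece. Each owner thus has between $1$ and $\mu$ pieces.

The word $x$ of a piece begins with the pair $\alpha$, so $x\preceq z$.

The first vertex of the piece and the vertex following the piece both belong to $K$ and carry the letter $c$. Join the former to the latter by a walk in $K$ with at least one arc, and omit the last vertex of this walk. We take the result as the substitute of the piece. Its word $y$ begins with $c$, and all its cyclic pairs are heavy. By Lemma A.1(3), $z\preceq y$. Hence $x\preceq y$.

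Lemma A.2 now gives a nonempty subset of $F$ whose pieces can all be substituted without changing the value of any walk. The new walks have the same endpoints and use only arcs of $G$. They avoid this subset of $F$, because $K$ contains no arc of $F$. Their transition graph has fewer arcs than $G$, contrary to the choice of the walks.

So $G$ has no $g\times g$ grid minor, and the width is finite. ∎

## References

Aboulker, P., Fiorini, S., Huynh, T., Macchia, M. and Seif, J. 2019. Extension complexity of the correlation polytope. *Operations Research Letters* 47.

Almeida, J. 1994. *Finite Semigroups and Universal Algebra*. World Scientific.

Amarilli, A., Groz, B. and Wein, N. 2025. Edge-minimum walk of modular length in polynomial time. In *ITCS*.

Barrington, D. A. M. and Straubing, H. 1995. Superlinear lower bounds for bounded-width branching programs. *Journal of Computer and System Sciences* 50.

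Calautti, M., Livshits, E., Pieris, A. and Schneider, M. 2023. The complexity of why-provenance for Datalog queries. arXiv:2303.12773.

Chen, H. 2014. On the complexity of existential positive queries. *ACM Transactions on Computational Logic* 15.

Courcelle, B. 1990. The monadic second-order logic of graphs I. *Information and Computation* 85.

Creignou, N., Schmidt, J. and Thomas, M. 2010. Complexity classifications for propositional abduction in Post's framework. arXiv:1006.4923.

Downey, R. G. and Fellows, M. R. 1995. Fixed-parameter tractability and completeness II. *Theoretical Computer Science* 141.

Eiter, T. and Gottlob, G. 1995. The complexity of logic-based abduction. *Journal of the ACM* 42.

Feldman, J. and Ruhl, M. 2006. The directed Steiner network problem is tractable for a constant number of terminals. *SIAM Journal on Computing* 36.

Feldmann, A. E. and Marx, D. 2016. The complexity landscape of fixed-parameter directed Steiner network problems. In *ICALP*.

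Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R. and de Wolf, R. 2015. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62.

Freuder, E. C. 1990. Complexity of k-tree structured constraint satisfaction problems. In *AAAI*.

Gottlob, G., Pichler, R. and Wei, F. 2010. Monadic Datalog over finite structures of bounded treewidth. *ACM Transactions on Computational Logic* 12.

Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM* 54.

Hu, X. and Sintos, S. 2024. Finding smallest witnesses for conjunctive queries. In *ICDT*.

Kaibel, V. and Weltge, S. 2015. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53.

Knuth, D. E. 1977. A generalization of Dijkstra's algorithm. *Information Processing Letters* 6.

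Lutz, C. and Sabellek, L. 2019. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. arXiv:1904.12533.

Martin, R. K., Rardin, R. L. and Campbell, B. A. 1990. Polyhedral characterization of discrete dynamic programming. *Operations Research* 38.

Miao, Z., Roy, S. and Yang, J. 2019. Explaining wrong queries using small examples. In *SIGMOD*.

Perri, S., Scarcello, F. and Leone, N. 2005. Abductive logic programs with penalization: semantics, complexity and implementation. *Theory and Practice of Logic Programming* 5. arXiv:cs/0310047.

Robertson, N. and Seymour, P. D. 1986. Graph minors V: Excluding a planar graph. *Journal of Combinatorial Theory, Series B* 41.
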